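\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={\normalfont(\roman*)}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\menge}[2]{\bigl\{{#1}\mid{#2}\bigr\}}
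\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Self-Scheduling Block-Activated Decomposition Algorithm\\
for Risk-Averse Multi-Stage Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-activated decomposition methods leave it to the user to decide
which scenarios are processed at each iteration. We study what the
best such choice can achieve in multi-stage stochastic programs with
finitely many scenarios, a convex risk measure, convex $L$-Lipschitzian
costs and constraints, and decisions of norm at most $R$. As a
benchmark, add an error $LR/\nu$ to each function that is activated
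$\nu$ times, and minimize the risk over the policies that remain
feasible and over all divisions of a budget of $B$ activations.
Whenever this benchmark is finite, our deterministic algorithm returns
a feasible nonanticipative policy that does at least as well. It uses
$O(B\log^2B)$ activations and is not told the best division. An
activation is one function evaluation or one projection onto an
epigraph; the coordination steps, which do not call the scenario
functions, are not counted. For the conditional value-at-risk, coming
within $\varepsilon$ of a strictly feasible reference policy takes a
budget of only $\lceil LR/(\varepsilon+\Delta)\rceil$ for a cost that
lies $\Delta$ below the value-at-risk. We also prove that no randomized
method beats the benchmark by more than a factor $O(\sqrt{\log B})$ in
the budget. This worst-case bound holds in high dimension, on trees
whose last branching is binary, for every risk measure and every
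prescribed profile of optimal scenario costs that are symmetric in
that branching.
\end{abstract}

\section{Introduction}
\label{sec:1}

The block-activated decomposition algorithm of B\`ui \cite{Bui25}
raises the question of how often each scenario of a stochastic program
should be activated. We address it for risk-averse programs, which are
the main application in \cite{Bui25}, within the decision model of
Rockafellar and Wets \cite{RW91}.

\begin{model}
\label{m:1}
There are $N$ stages and a finite set $\Xi$ of $m$ scenarios
$\xi=(\xi_{[1]},\ldots,\xi_{[N]})$, with probabilities $\pi(\xi)>0$.
The $k$th decision lies in $\RR^{d_k}$ and is taken just before
$\xi_{[k]}$ is observed. Set $d=d_1+\cdots+d_N$. A \emph{policy} is a
mapping $x=(x_{[1]},\ldots,x_{[N]})\colon\Xi\to\RR^d$. Write
$\xi\sim_k\xi'$ if the first $k-1$ entries of $\xi$ and $\xi'$ agree.
The \emph{implementable}, or nonanticipative, policies form the vector
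space
\begin{equation}
\VV=\menge{x\colon\Xi\to\RR^d}{\text{for every $k$, $x_{[k]}$ is
constant on each class of $\sim_k$}}.
\end{equation}
\end{model}

Inequalities and arithmetic operations on $\RR^\Xi$ are understood
entrywise. A \emph{convex risk measure} is a convex function
$\rho\colon\RR^\Xi\to\RR$ such that $\rho(z)\leq\rho(z')$ if
$z\leq z'$, and $\rho(z+c)=\rho(z)+c$ for every $c\in\RR$. Examples
are the expectation, the maximum, the conditional value-at-risk
$\cvar_\alpha$, and their nested versions.

\begin{problem}[risk-averse multi-stage programming]
\label{prob:1}
In Model~\ref{m:1}, let $\rho$ be a convex risk measure, let $L>0$,
and let $R>0$. Let $X_k\subset\RR^{d_k}$ be nonempty compact convex
sets such that $X=X_1\times\cdots\times X_N$ lies in the Euclidean
ball of center $0$ and radius $R$, and set
$\XX=\menge{x\in\VV}{(\forall\xi\in\Xi)\;x(\xi)\in X}$.
For every $\xi\in\Xi$, let $f(\xi,\cdot)$ and $g(\xi,\cdot)$ be convex
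$L$-Lipschitzian functions from $\RR^d$ to $\RR$. Writing
$F(x)=(f(\xi,x(\xi)))_{\xi\in\Xi}$ and
$G(x)=(g(\xi,x(\xi)))_{\xi\in\Xi}$, we seek to
\begin{equation}
\label{e:1}
\underset{x\in\XX,\;G(x)\leq 0}{\operatorname{minimize}}\;\;
\rho\bigl(F(x)\bigr).
\end{equation}
\end{problem}

We regard $\rho$, $\XX$, $L$, and $R$ as known, and the scenario
functions as the expensive data. An \emph{activation} of one of these
functions is an evaluation of it, or a projection onto its suitably
scaled epigraph. As in \cite[Section~4]{Bui25}, such a step reduces to
a univariate equation in the proximity operator. A constraint
$x(\xi)\in C(\xi)$ with a tolerance $\eta>0$ is modeled by
$g(\xi,\cdot)=L(d_{C(\xi)}-\eta)$, where $d_{C(\xi)}$ is the distance
function, and its activation takes one projection onto $C(\xi)$; see
Lemma~\ref{l:1}.

Progressive hedging \cite{RW91,Roc18} processes all scenarios at every
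iteration. The methods of \cite{Bui25,EWW25} process a block of
scenarios, and they converge if every scenario is visited at least once
in each window of some fixed length. Two matters are left open by this
theory.
\begin{enumerate}[label={\bfseries F\arabic*}]
\item
It does not say whether cheaper iterations lead to less work overall.
In the experiments of \cite[Section~5]{Bui25} on affine variational
inequalities, the fraction of activated scenarios ranges from $0.2$
to $1$, yet its product with the average iteration count stays between
$977$ and $1051$. The number of activations is thus almost unchanged.
\item
It does not say which scenarios deserve more activations. In a
risk-averse problem one would favor those that determine the risk, but
they depend on the unknown solution. The others cannot be dropped,
since their costs must be kept out of the tail.
\end{enumerate}

Our answer is expressed through one quantity. Suppose that $\nu$
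activations of a function left an error $LR/\nu$ in its value. Given
budgets $B_1\geq m$ for the costs and $B_2\geq m$ for the constraints,
the best risk that could be secured with full knowledge of the problem
would be
\begin{equation}
\label{e:mu}
\mu(B_1,B_2)=\inf\left\{\rho\Bigl(F(x)+\frac{LR}{\nu_1}\Bigr)
\;\middle|\;
\begin{array}{l}
x\in\XX,\quad\nu_1,\nu_2\in\left[1,+\infty\right[^{\Xi},\quad
G(x)+LR/\nu_2\leq 0,\\[1mm]
\sum_{\xi\in\Xi}\nu_1(\xi)\leq B_1,\quad
\sum_{\xi\in\Xi}\nu_2(\xi)\leq B_2
\end{array}
\right\}.
\end{equation}
This number is finite for large $B_2$ if and only if some $x\in\XX$ is
strictly feasible, meaning that every entry of $G(x)$ is negative. In
that case it decreases to the optimal value of \eqref{e:1} as both
budgets grow. Set $B=B_1+B_2$. We reach the following goals.
\begin{enumerate}[label={\bfseries G\arabic*}]
\item
\emph{The benchmark is attainable.} If $\mu(B_1,B_2)<+\infty$, a
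deterministic algorithm returns $\widehat{x}\in\XX$ with
$G(\widehat{x})\leq 0$ and $\rho(F(\widehat{x}))\leq\mu(B_1,B_2)$. It
activates the costs $O(B_1\log^2B)$ times and, separately, the
constraints $O(B_2\log^2B)$ times. It chooses its own blocks, and the
constants are absolute (Theorem~\ref{t:1}).
\item
\emph{Block activation can reduce the number of activations by an
unbounded factor.} For $\cvar_\alpha$, the risk of a strictly feasible
policy is matched within $\varepsilon$ with
$B_1=\sum_{\xi}\lceil LR/(\varepsilon+\Delta(\xi))\rceil$, where
$\Delta(\xi)\geq 0$ is the amount by which its cost in scenario $\xi$
falls below the value-at-risk; $B_2$ depends on its constraint margins
(Corollary~\ref{c:1}). On an explicit class of problems, this beats
every method that activates all scenarios equally often by a factor
$\min\{1/(1-\alpha),LR/\varepsilon\}$, up to logarithms
(Remark~\ref{r:gain}).
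\item
\emph{The benchmark is nearly unimprovable.} Suppose that the last
branching of the tree is binary, that $\rho$ is symmetric in it, and
that the dimension is large. Fix any symmetric profile of optimal costs
and constraint margins. On the problems with that profile, no
randomized method with $B_1$ and $B_2$ activations guarantees a risk
below $\mu(\kappa B_1,\kappa B_2)$, where $\kappa=O(\sqrt{\log B})$
(Theorem~\ref{t:2}).
\end{enumerate}
These results concern minimization and not the general monotone
equilibrium problem of \cite{Bui25}. They count activations only; the
remaining work is described in Remark~\ref{r:features}.

Section~\ref{sec:2} reviews earlier work and explains our approach.
The algorithm is analyzed in Section~\ref{sec:3} and applied to
$\cvar_\alpha$ in Section~\ref{sec:4}. Section~\ref{sec:5} contains the
lower bound.

\section{Related work and our approach}
\label{sec:2}

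\begin{remark}[block activation]
The methods of \cite{Bui25,EWW25} derive from the projective splitting
framework of Combettes and Eckstein \cite{CE18}. Randomized versions
of progressive hedging are studied in \cite{BLGIM20}. The closest
quantitative result is due to Zhang and Jaillet \cite{ZJ25}. Their
primal-dual method updates each dual block deterministically with its
own period, and its duality gap after $n$ iterations is of order a
weighted average of the periods divided by $n$. The periods and the
weights are inputs to that method. In Problem~\ref{prob:1}, the
relevant weights are risk-adjusted probabilities, which are unknown.
\end{remark}

\begin{remark}[risk-averse problems]
For one decision vector shared by all scenarios, Zhang, Ahmed, and Lan
\cite{ZAL21} reach accuracy $\varepsilon$ in
$O(\sqrt{\log m}/\varepsilon)$ iterations. Lan and Zhang \cite{LZ23}
obtain $O(1/\varepsilon)$ communication rounds, with a matching lower
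bound on rounds, when the risk measure is handled by a coordinator, as
it is here. Every round involves all scenarios, so these bounds are of
order at least $m/\varepsilon$ in activations. Randomized methods for
the maximum of $m$ functions of a shared variable are analyzed in
\cite{CJJS21}. The special role of the tail scenarios is exploited in
scenario reduction and generation \cite{AHP18,FTW22} and in importance
sampling \cite{AKLMU26}. We know of no earlier bound on the number of
activations that adapts to the optimal scenario costs as \eqref{e:mu}
does.
\end{remark}

Our algorithm has two levels. The inner level
(Proposition~\ref{p:1}) takes a schedule as given. Up to a logarithm,
it makes the error in \emph{each} function inversely proportional to
the activation frequency of \emph{that} function. It is a
Peaceman--Rachford iteration \cite{LM79} in which every function
responds to the average of the iterates since its last activation. Its
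Lyapunov function accounts for the iterates not yet processed, an idea
borrowed from the passivity analysis of delayed systems \cite{AS89}.
When the state attached to a function becomes too large, we reset it
and double the weight of the function. Raising the weights of
troublesome constraints goes back to Powell \cite{Pow69} and Clarkson
\cite{Cla95}. For bilinear box-simplex games with full activation,
errors of order $(\log m)/n$ in the maximum norm were obtained by
Sherman \cite{She17} through area convexity; see also \cite{JT23}.

The outer level finds the schedule. The work needed for errors
$(\delta_i)$ is proportional to $\sum_i1/\delta_i$, which is Carroll's
inverse barrier \cite{Car61}. Consider the midpoint between the current
pair of policy and errors and an optimal pair in \eqref{e:mu}. Its
errors are at least half the current ones, so the current schedule is
accurate enough to compete with it. By convexity, it halves the excess
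risk, and it frees enough of the budget to pay for the new errors.
Hence $O(\log B)$ phases suffice.

The lower bound splits a chain between two functions, as in
\cite{AS15}, and hides it from randomized methods with the random
directions and flat regions of Woodworth and Srebro \cite{WS16}. We
taper the chain so that one instance is hard for all activation counts
at once. The counts chosen by any method then provide a competitor in
\eqref{e:mu}.

\section{Solving Problem~\ref{prob:1}}
\label{sec:3}

Our notation follows \cite{BC17}. Scalar products and norms are
Euclidean. The distance function and the projector of a nonempty closed
convex set $K$ are $d_K$ and $\proj_K$. The epigraph of a convex
function $\varphi\colon\RR^d\to\RR$ is
$\epi\varphi=\menge{(v,t)\in\RR^d\times\RR}{\varphi(v)\leq t}$, and
$\prox_{\varphi}v$ is the minimizer of $\varphi+\norm{\cdot-v}^2/2$.
We write $t_+=\max\{t,0\}$, and we shall use the identity
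\begin{equation}
\label{e:refl}
\norm{2a-z-y}^2-\norm{z-y}^2=4\scal{z-a}{y-a}.
\end{equation}

We begin with the inner level. No constraint qualification is needed
for it.

\begin{proposition}
\label{p:1}
Let $I$ be a nonempty finite set, let $(K_i)_{i\in I}$ be nonempty
closed convex subsets of a Euclidean space $E$, let $D>0$, and let
$\Gamma\geq 0$. Let $\Phi\colon E^I\to\RX$ be proper, lower
semicontinuous, and convex, and suppose that
\begin{equation}
(\forall w,w'\in\dom\Phi)\quad
\max_{i\in I}\norm{w_i}\leq D\quad\text{and}\quad
\Phi(w)-\Phi(w')\leq\Gamma.
\end{equation}
Let $(T_i)_{i\in I}$ be positive integers and let $(I_n)_{n\geq 1}$ be
possibly empty subsets of $I$ such that
\begin{equation}
\label{e:window}
(\forall i\in I)(\forall n\geq 1)\quad
i\in I_n\cup\cdots\cup I_{n+T_i-1}.
\end{equation}
For every $i\in I$, start from $u_i=s_i=0\in E$, $\tau_i=0$, and
$\omega_i=1$. Iterate
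\begin{equation}
\label{e:inner}
\begin{array}{l}
\text{for $n=1,2,\ldots$}\\
\left\lfloor
\begin{array}{l}
w^n=\displaystyle\argmin_{w\in E^I}\Bigl(\Phi(w)
+\sum_{i\in I}\frac{\omega_i}{2T_i}\norm{w_i-u_i}^2\Bigr)\\
\text{for each $i\in I$}\\
\left\lfloor
\begin{array}{l}
s_i\leftarrow s_i+w_i^n;\;\;\tau_i\leftarrow\tau_i+1
\end{array}
\right.\\
\text{for each $i\in I_n$}\\
\left\lfloor
\begin{array}{l}
z=2s_i/\tau_i-u_i\\
a=\proj_{K_i}z\\
u_i\leftarrow u_i+2(\tau_ia-s_i)/T_i;\;\;
s_i\leftarrow 0;\;\;\tau_i\leftarrow 0\\
\text{if $\norm{u_i}>3D$}\\
\left\lfloor
\begin{array}{l}
u_i\leftarrow 0;\;\;\omega_i\leftarrow 2\omega_i
\end{array}
\right.
\end{array}
\right.\\
\overline{w}^n=(w^1+\cdots+w^n)/n.
\end{array}
\right.
\end{array}
\end{equation}
Let $w^*\in\dom\Phi\cap\prod_{i\in I}K_i$ and let $n\geq 1$. Then
\begin{equation}
\label{e:obj}
\Phi(\overline{w}^n)\leq\Phi(w^*)+\frac{D^2\card I}{2n}
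\end{equation}
and
\begin{equation}
\label{e:dist}
(\forall i\in I)\quad
d_{K_i}(\overline{w}_i^n)\leq\frac{4DT_i}{n}
\log_2\Bigl(6\card I+\frac{8n\Gamma}{D^2}\Bigr).
\end{equation}
Both estimates remain true if, at each iteration $n$, the projection is
replaced with any $a\in K_i$ such that
\begin{equation}
\label{e:inexact}
\scal{z-a}{y-a}\leq\frac{D^2}{8n^2}\quad
\text{for every $y\in K_i$ with $\norm{y}\leq D$}.
\end{equation}
\end{proposition}

\begin{proof}
Since the exact projection satisfies \eqref{e:inexact}, we use only
that condition. By \eqref{e:window}, we always have $\tau_i\leq T_i$.
At any point of the execution, let $P_i$ be the set of the $\tau_i$
indices $l$ such that $w_i^l$ is currently included in the sum $s_i$,
and define
\begin{equation}
S_i=\frac{\omega_i}{T_i}\Bigl((T_i-\tau_i)\norm{u_i-w_i^*}^2
+\sum_{l\in P_i}\norm{2w_i^l-u_i-w_i^*}^2\Bigr)\geq 0.
\end{equation}
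Initially, $\sum_iS_i=\sum_i\norm{w_i^*}^2\leq D^2\card I$. We follow
this sum through the three operations of iteration $l$.

\emph{Accumulation of $w^l$.} The definition of $w^l$ gives
$(\omega_i(u_i-w_i^l)/T_i)_{i\in I}\in\partial\Phi(w^l)$. Hence, by
\eqref{e:refl}, updating $(s_i,\tau_i)_{i\in I}$ changes $\sum_iS_i$ by
\begin{equation}
\label{e:s1}
4\sum_{i\in I}\frac{\omega_i}{T_i}\scal{u_i-w_i^l}{w_i^*-w_i^l}
\leq 4\bigl(\Phi(w^*)-\Phi(w^l)\bigr).
\end{equation}

\emph{Activation of $i$.} The point $z$ is the average of
$(2w_i^{l'}-u_i)_{l'\in P_i}$, and the new value of $u_i$ is
\begin{equation}
\label{e:uplus}
u_i^+=\Bigl(1-\frac{\tau_i}{T_i}\Bigr)u_i+\frac{\tau_i}{T_i}(2a-z).
\end{equation}
By \eqref{e:refl} and \eqref{e:inexact},
\begin{equation}
\label{e:s2}
\norm{2a-z-w_i^*}^2\leq\norm{z-w_i^*}^2+\frac{D^2}{2l^2}.
\end{equation}
Using the convexity of $\norm{\cdot}^2$ twice, we see that the new
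value of $S_i$ satisfies
\begin{equation}
\label{e:s3}
\omega_i\norm{u_i^+-w_i^*}^2
\leq\frac{\omega_i}{T_i}\Bigl((T_i-\tau_i)\norm{u_i-w_i^*}^2
+\tau_i\norm{z-w_i^*}^2\Bigr)+\frac{\omega_iD^2}{2l^2}
\leq S_i+\frac{\omega_iD^2}{2l^2}.
\end{equation}

\emph{Reset of $i$.} Before a reset,
$S_i=\omega_i\norm{u_i-w_i^*}^2\geq 4\omega_iD^2$. After it, $S_i$
equals $2\omega_i\norm{w_i^*}^2\leq 2\omega_iD^2$, where $\omega_i$ is
the old weight. Thus $S_i$ drops by at least $2D^2$ times the increase
of the weight.

From now on, all variables are taken at the end of iteration $n$, and
$\Omega=\sum_i\omega_i$. The weights never decrease and
$\sum_{l\geq 1}1/(2l^2)<1$, so the increases in \eqref{e:s3} add up to
at most $D^2\Omega$. The resets remove at least
$2D^2(\Omega-\card I)$. Together with \eqref{e:s1} and
$\sum_iS_i\geq 0$, this yields
\begin{equation}
\label{e:key}
D^2\Omega+4\sum_{l=1}^n\bigl(\Phi(w^l)-\Phi(w^*)\bigr)\leq 3D^2\card I.
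\end{equation}
Since $\Omega\geq\card I$ and $\Phi$ is convex, \eqref{e:obj} follows.
Since each term of the sum is at least $-\Gamma$, we also obtain
\begin{equation}
\label{e:weights}
\Omega\leq 3\card I+\frac{4n\Gamma}{D^2}.
\end{equation}

Now fix $i\in I$. Before each activation of $i$ we have
$\norm{u_i}\leq 3D$, and therefore $\norm{z}\leq 5D$. Then
\eqref{e:s2} gives $\norm{2a-z}\leq 8D$, and \eqref{e:uplus} gives
$\norm{u_i^+}\leq 8D$. Let $(\tau^{(q)},s^{(q)},a^{(q)})$ be the values
of $(\tau_i,s_i,a)$ used in the $q$th activation of $i$. The increments
$2(\tau^{(q)}a^{(q)}-s^{(q)})/T_i$ add up to the current $u_i$ plus the
values discarded in the $\log_2\omega_i$ resets. Consequently,
\begin{equation}
\Bigl\|\sum_q\bigl(\tau^{(q)}a^{(q)}-s^{(q)}\bigr)\Bigr\|
\leq\frac{T_i}{2}\bigl(3D+8D\log_2\omega_i\bigr).
\end{equation}
We have $\sum_q\tau^{(q)}+\tau_i=n$ and
$\sum_qs^{(q)}+s_i=n\overline{w}_i^n$. The point
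$\overline{a}=(\sum_q\tau^{(q)}a^{(q)}+\tau_iw_i^*)/n$ thus lies in
$K_i$ and, because $\norm{\tau_iw_i^*-s_i}\leq 2DT_i$,
\begin{equation}
n\norm{\overline{a}-\overline{w}_i^n}
\leq DT_i\Bigl(\frac72+4\log_2\omega_i\Bigr)
\leq 4DT_i\log_2(2\Omega).
\end{equation}
In view of \eqref{e:weights}, this proves \eqref{e:dist}.
\end{proof}

We turn to the outer level. Replacing $X$, $f(\xi,\cdot)$,
$g(\xi,\cdot)$, and $\rho$ with $X/R$, $f(\xi,R\,\cdot)/(LR)$,
$g(\xi,R\,\cdot)/(LR)$, and $\rho(LR\,\cdot)/(LR)$ divides all risks,
as well as $\mu$, by $LR$. We therefore describe and analyze the
algorithm for
\begin{equation}
\label{e:scale}
L=R=1.
\end{equation}
Fix integers $B_1\geq m$ and $B_2\geq m$, and set $B=B_1+B_2$ and
$b=\lceil\log_2B\rceil$. Let $I=\Xi\times\{1,2\}$ and
\begin{equation}
\varphi_{\xi,1}=f(\xi,\cdot)-f(\xi,0),\qquad
\varphi_{\xi,2}=g(\xi,\cdot)-g(\xi,0),\qquad
K_i=\epi\varphi_i\quad(i\in I).
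\end{equation}
For $x\in\XX$ and $r\in\RR^I$, write
\begin{equation}
\varphi(x)=\bigl(\varphi_{\xi,e}(x(\xi))\bigr)_{(\xi,e)\in I}
\in[-1,1]^I
\quad\text{and}\quad
[x;r]=\bigl(x(\xi),r_{\xi,e}\bigr)_{(\xi,e)\in I}\in(\RR^{d+1})^I.
\end{equation}
The risk and the constraints are combined in the function
\begin{equation}
\Psi\colon\RR^I\to\RR\colon r\mapsto
\rho\Bigl(\bigl(f(\xi,0)+r_{\xi,1}\bigr)_{\xi\in\Xi}\Bigr)
+6B\max_{\xi\in\Xi}\bigl(g(\xi,0)+r_{\xi,2}\bigr)_+.
\end{equation}
It is convex and increasing. It is also $(1+6B)$-Lipschitzian for the
maximum norm, since a convex risk measure is $1$-Lipschitzian for that
norm. For $\beta\geq 1$, the error vectors that can be afforded with
$\beta$ times the budgets form the compact convex set
\begin{equation}
\AC(\beta)=\Bigl\{\delta\in\left]0,1\right]^I\;\Big|\;
\sum_{\xi\in\Xi}\frac{1}{\delta_{\xi,e}}\leq\beta B_e
\;\text{ for }e\in\{1,2\}\Bigr\}.
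\end{equation}

\begin{theorem}
\label{t:1}
Consider Problem~\ref{prob:1} with the normalization and the notation
above. Set $\overline{n}=3072Bb$, $J=2b+7$, and
$\delta^0=(1,\ldots,1)\in\RR^I$. Iterate
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for $j=0,\ldots,J-1$}\\
\left\lfloor
\begin{array}{l}
\AC_j=\menge{\delta\in\AC(3/2)}{\delta\geq\delta^j/2}\\[1mm]
\Psi_j\colon r\mapsto\min_{\delta\in\AC_j}\Psi(r+\delta)\\[1mm]
\Phi_j\colon w\mapsto
\begin{cases}
B\Psi_j(r),&\text{if $w=[x;r]$ with $x\in\XX$ and $r\in[-1,1]^I$};\\
+\infty,&\text{otherwise}
\end{cases}\\[4mm]
\text{for each $i\in I$}\\
\left\lfloor
\begin{array}{l}
T_i=2^{\lfloor\log_2(2B\delta_i^j)\rfloor}
\end{array}
\right.\\[1mm]
\text{run \eqref{e:inner} afresh with $\Phi=\Phi_j$, $D=\sqrt2$, and
$I_n=\menge{i\in I}{T_i\text{ divides }n}$}\\[1mm]
{[x^{j+1};r^{j+1}]}=\overline{w}^{\overline{n}}\\[1mm]
\text{take $\widehat{\delta}^j\in\AC_j$ such that
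$\Psi(r^{j+1}+\widehat{\delta}^j)=\Psi_j(r^{j+1})$}\\[1mm]
\delta^{j+1}=\tfrac34\widehat{\delta}^j,
\end{array}
\right.
\end{array}
\end{equation}
where each run of \eqref{e:inner} lasts $\overline{n}$ iterations, and
return $\widehat{x}=x^J\in\XX$. Then the following hold:
\begin{enumerate}
\item
\label{t:1i}
The costs are activated at most $6\cdot10^4B_1b^2$ times in total, and
the constraints at most $6\cdot10^4B_2b^2$ times.
\item
\label{t:1ii}
If $\mu(B_1,B_2)<+\infty$, then $G(\widehat{x})\leq 0$ and
$\rho(F(\widehat{x}))\leq\mu(B_1,B_2)$.
\end{enumerate}
The same is true if the projections are inexact in the sense of
\eqref{e:inexact}.
\end{theorem}

\begin{proof}
We first check that the algorithm is well defined. Each $\AC_j$ is
compact and convex, and it contains $(1,\ldots,1)$. Since
$\delta^0\in\AC(1)$ and $\widehat{\delta}^j\in\AC(3/2)$, we have
\begin{equation}
\label{e:inv}
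(\forall j\in\{0,\ldots,J\})\quad
\delta^j\in\AC(2),\quad\text{and hence}\quad\delta^j\geq\frac{1}{2B}.
\end{equation}
Thus, in phase $j$, each $T_i$ is a positive integer and
\begin{equation}
\label{e:T}
B\delta_i^j\leq T_i\leq 2B\delta_i^j.
\end{equation}
The function $\Psi_j$ is convex and $(1+6B)$-Lipschitzian for the
maximum norm, and $\dom\Phi_j$ is compact and convex. As $B\geq 2$, we
have $2B(1+6B)\leq 13B^2$. Therefore $\Phi_j$ satisfies the assumptions
of Proposition~\ref{p:1} with $D=\sqrt2$ and $\Gamma=13B^2$. Since
$\card I=2m\leq B$, the logarithm in \eqref{e:dist} at
$n=\overline{n}$ is at most
\begin{equation}
\label{e:log}
\log_2\bigl(6B+4\cdot3072\cdot13\,B^3b\bigr)
\leq\log_2\bigl(2^{18}B^3b\bigr)\leq 24b.
\end{equation}

\ref{t:1i}: By \eqref{e:inv} and \eqref{e:T}, the functions
$(\varphi_{\xi,e})_{\xi\in\Xi}$ receive at most
\begin{equation}
\sum_{\xi\in\Xi}\frac{\overline{n}}{T_{\xi,e}}
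\leq 3072b\sum_{\xi\in\Xi}\frac{1}{\delta_{\xi,e}^j}\leq 6144bB_e
\end{equation}
activations in phase $j$. There are $J\leq 9b$ phases, and
$m\leq B_e$ further activations provide the values at $0$.

\ref{t:1ii}: Set $\mu=\mu(B_1,B_2)$. By compactness, the infimum in
\eqref{e:mu} is attained at some $(x^*,\nu_1,\nu_2)$. Put
$\delta_{\xi,e}^*=1/\nu_e(\xi)$. Then
\begin{equation}
\delta^*\in\AC(1)\quad\text{and}\quad
\Psi\bigl(\varphi(x^*)+\delta^*\bigr)=\mu.
\end{equation}
Take any $x^0\in\XX$ and set $\psi_j=\Psi(\varphi(x^j)+\delta^j)$. We
claim that
\begin{equation}
\label{e:rec}
(\forall j\in\{0,\ldots,J-1\})\quad
\psi_{j+1}-\mu\leq\frac{\psi_j-\mu}{2}+\frac{1}{8B}.
\end{equation}
To see this, fix $j$ and consider the midpoints
\begin{equation}
x^\circ=\frac{x^j+x^*}{2},\qquad
r^\circ=\frac{\varphi(x^j)+\varphi(x^*)}{2},\qquad
\delta^\circ=\frac{\delta^j+\delta^*}{2}.
\end{equation}
By convexity, $[x^\circ;r^\circ]\in\dom\Phi_j\cap\prod_{i\in I}K_i$.
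Moreover, $\delta^\circ\geq\delta^j/2$, and the convexity of
$t\mapsto1/t$ together with \eqref{e:inv} shows that
$\delta^\circ\in\AC(3/2)$. Hence $\delta^\circ\in\AC_j$ and
\begin{equation}
\Psi_j(r^\circ)\leq\Psi(r^\circ+\delta^\circ)\leq\frac{\psi_j+\mu}{2}.
\end{equation}
Apply Proposition~\ref{p:1} with $w^*=[x^\circ;r^\circ]$. Estimate
\eqref{e:obj} gives
\begin{equation}
\label{e:phase1}
\Psi\bigl(r^{j+1}+\widehat{\delta}^j\bigr)=\Psi_j(r^{j+1})
\leq\Psi_j(r^\circ)+\frac{\card I}{B\overline{n}}
\leq\frac{\psi_j+\mu}{2}+\frac{1}{8B}.
\end{equation}
For $i=(\xi,e)\in I$, the function $(v,t)\mapsto\varphi_i(v)-t$ is
$\sqrt2$-Lipschitzian and nonpositive on $K_i$. Thus \eqref{e:dist},
\eqref{e:T}, and \eqref{e:log} give
\begin{equation}
\varphi_i\bigl(x^{j+1}(\xi)\bigr)-r_i^{j+1}
\leq\frac{8T_i\cdot24b}{\overline{n}}
\leq\frac{\delta_i^j}{8}\leq\frac{\widehat{\delta}_i^j}{4}.
\end{equation}
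In other words,
$\varphi(x^{j+1})+\delta^{j+1}\leq r^{j+1}+\widehat{\delta}^j$. Since
$\Psi$ is increasing, \eqref{e:phase1} implies \eqref{e:rec}.

Both $\varphi(x^0)+\delta^0$ and $\varphi(x^*)+\delta^*$ lie in
$[-1,2]^I$, so $\psi_0-\mu\leq3(1+6B)\leq 20B$. As $2^J\geq128B^2$, it
follows from \eqref{e:rec} that
\begin{equation}
\psi_J-\mu\leq\frac{20B}{2^J}+\frac{1}{4B}\leq\frac{1}{2B}.
\end{equation}
On the other hand, \eqref{e:inv} gives
$\psi_J\geq\Psi(\varphi(\widehat{x})+1/(2B))$. Using the translation
property of $\rho$, we arrive at
\begin{equation}
\label{e:final}
\rho\bigl(F(\widehat{x})\bigr)
+6B\max_{\xi\in\Xi}\Bigl(g\bigl(\xi,\widehat{x}(\xi)\bigr)
+\frac{1}{2B}\Bigr)_+\leq\mu.
\end{equation}
In particular, $\rho(F(\widehat{x}))\leq\mu$. Finally,
$F(x^*)+1/\nu_1\leq F(\widehat{x})+3$, whence
$\mu\leq\rho(F(\widehat{x}))+3$. The maximum in \eqref{e:final} is
therefore at most $1/(2B)$, which means that $G(\widehat{x})\leq 0$.
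\end{proof}

The next lemma shows that no equation has to be solved exactly in an
activation. Recall from the proof of Proposition~\ref{p:1} that the
points to be projected have norm at most $5D$.

\begin{lemma}
\label{l:1}
Let $\varphi\colon\RR^d\to\RR$ be convex and $1$-Lipschitzian with
$\varphi(0)=0$, let $D=\sqrt2$, let $n\geq1$, and let
$z=(v,t)\in\RR^d\times\RR$ satisfy $\norm{z}\leq5D$. Then a point
$a\in K_i=\epi\varphi$ satisfying \eqref{e:inexact} can be computed
with $O(\log(n+1))$ evaluations of $\varphi$ and of the operators
$(\prox_{\theta\varphi})_{\theta>0}$. If $\varphi$ differs by a known
constant from $d_C$, where $C$ is nonempty, closed, and convex, one
evaluation of $\proj_C$ suffices.
\end{lemma}

\begin{proof}
If $\varphi(v)\leq t$, take $a=z$. Otherwise, for $\theta\geq0$, set
$p_\theta=\prox_{\theta\varphi}v$ and
$\chi(\theta)=\varphi(p_\theta)-\theta-t$. There is
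$u\in\partial\varphi(p_\theta)$ with $v=p_\theta+\theta u$, and
$\norm{u}\leq1$. For $\theta'\geq0$ we have
$p_\theta=\prox_{\theta'\varphi}(p_\theta+\theta'u)$, so
nonexpansiveness gives
$\norm{p_\theta-p_{\theta'}}\leq|\theta-\theta'|$. Thus $\chi$ is
$2$-Lipschitzian. Furthermore, $0<\chi(0)\leq\sqrt2\norm{z}\leq10$ and
$\varphi(p_{10})\leq\varphi(v)$, so $\chi(10)\leq0$. Bisection
therefore finds $\theta\in[0,10]$ with $|\chi(\theta)|\leq1/(40n^2)$ in
$O(\log(n+1))$ steps.

Set $a=(p_\theta,\varphi(p_\theta))$ and $z'=z+(0,\chi(\theta))$. Since
$z'-a=\theta(u,-1)$ is normal to $\epi\varphi$ at $a$, the point $a$ is
the projection of $z'$. For $y\in\epi\varphi$ with $\norm{y}\leq D$, we
deduce that
\begin{equation}
\scal{z-a}{y-a}\leq|\chi(\theta)|\,\norm{y-a}
\leq|\chi(\theta)|\,\norm{y-z'}\leq10|\chi(\theta)|
\leq\frac{D^2}{8n^2}.
\end{equation}
If $\varphi-d_C$ is constant, then $p_\theta$ is obtained by moving $v$
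a distance $\min\{\theta,d_C(v)\}$ toward $\proj_Cv$, and
$d_C(p_\theta)=(d_C(v)-\theta)_+$. Hence $\proj_Cv$ determines all the
quantities above.
\end{proof}

\begin{remark}
\label{r:features}
We record some features of algorithm \eqref{e:algo}.
\begin{enumerate}
\item
By Lemma~\ref{l:1}, it needs $O(B_1\log^3B)$ evaluations of the costs
and their proximity operators. It never solves a subproblem that joins
a cost and a constraint.
\item
The coordination step, that is, the computation of $w^n$, splits into
two parts. Write $u_i=(v_i,t_i)\in\RR^d\times\RR$ and
$q_i=\omega_i/T_i$. On a class $S$ of $\sim_k$, the policy part is
\begin{equation}
x_{[k]}=\proj_{X_k}\Biggl(
\frac{\sum_{i\in S\times\{1,2\}}q_i\,(v_i)_{[k]}}
{\sum_{i\in S\times\{1,2\}}q_i}\Biggr),
\end{equation}
a reweighted form of the averaging in progressive hedging. The other
part minimizes $B\Psi(r+\delta)+\sum_iq_i(r_i-t_i)^2/2$ over
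$(r,\delta)\in[-1,1]^I\times\AC_j$. This convex program has $4m$ real
variables, whatever $d$ is, and it does not call the scenario
functions. We assume that it is solved exactly, as is the minimization
defining $\widehat{\delta}^j$. Because the periods are powers of $2$,
the number of times $w^n$ changes in a phase is at most the largest
number of activations of a single function.
\item
The budgets need not be fixed in advance. If a strictly feasible policy
exists, run \eqref{e:algo} with $B_1=B_2=m,2m,4m,\ldots$ and keep the
best feasible output. The risks converge to the optimal value, and the
total number of activations obeys the bound for the last run up to a
constant factor. This procedure does not certify the accuracy reached.
\end{enumerate}
\end{remark}

\section{Application: Conditional value-at-risk objectives}
\label{sec:4}

Let $\alpha\in\left]0,1\right[$. For $z\in\RR^\Xi$,
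\begin{equation}
\label{e:cvar}
\cvar_\alpha(z)=\min_{y\in\RR}
\Bigl(y+\frac{1}{1-\alpha}\EE(z-y)_+\Bigr),
\end{equation}
and the minimum is attained at the \emph{value-at-risk} of $z$, the
smallest $y$ such that $z\leq y$ with probability at least $\alpha$
\cite{RU02}. In \cite{Roc18,Bui25}, the variable $y$ becomes a
first-stage decision, and the factor $1/(1-\alpha)$ enters every
scenario cost. Here the risk measure stays in the coordination step.

\begin{corollary}
\label{c:1}
In Problem~\ref{prob:1}, let $\rho=\cvar_\alpha$, let
$\overline{x}\in\XX$ be strictly feasible, and let $\varepsilon>0$. Let
$y$ be the value-at-risk of $z=F(\overline{x})$ and set
$\Delta=(y-z)_+$. Suppose that the integers $B_1$ and $B_2$ satisfy
\begin{equation}
\label{e:budgets}
B_1\geq\sum_{\xi\in\Xi}
\Bigl\lceil\frac{LR}{\varepsilon+\Delta(\xi)}\Bigr\rceil
\quad\text{and}\quad
B_2\geq\sum_{\xi\in\Xi}
\Bigl\lceil\frac{LR}{|g(\xi,\overline{x}(\xi))|}\Bigr\rceil.
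\end{equation}
Then the output of \eqref{e:algo} satisfies $G(\widehat{x})\leq0$ and
$\cvar_\alpha(F(\widehat{x}))\leq\cvar_\alpha(F(\overline{x}))
+\varepsilon$.
\end{corollary}

\begin{proof}
Let $\nu_1(\xi)$ and $\nu_2(\xi)$ be the terms of the two sums in
\eqref{e:budgets}. Then $(\overline{x},\nu_1,\nu_2)$ satisfies the
constraints in \eqref{e:mu}, and
$z+LR/\nu_1\leq\max\{z,y\}+\varepsilon$. By \eqref{e:cvar},
\begin{equation}
\cvar_\alpha\bigl(\max\{z,y\}\bigr)
\leq y+\frac{1}{1-\alpha}\EE(z-y)_+=\cvar_\alpha(z).
\end{equation}
Hence $\mu(B_1,B_2)\leq\cvar_\alpha(z)+\varepsilon$, and
Theorem~\ref{t:1} applies.
\end{proof}

The algorithm is given neither $\overline{x}$, nor $y$, nor $\Delta$.
Thus the conclusion holds simultaneously for all pairs
$(\overline{x},\varepsilon)$ that satisfy \eqref{e:budgets}.

\begin{example}[constraint sets]
Let $(C(\xi))_{\xi\in\Xi}$ be nonempty closed convex sets, and let
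$\overline{x}$ minimize $\cvar_\alpha(F(x))$ over the policies
$x\in\XX$ such that $x(\xi)\in C(\xi)$ for every $\xi$. This is the
problem of \cite[Section~4]{Bui25}, with bounded decisions and
Lipschitzian costs. Given $\eta>0$, take
$g(\xi,\cdot)=L(d_{C(\xi)}-\eta)$, take $B_1$ as in \eqref{e:budgets},
and take $B_2=m\lceil R/\eta\rceil$. Then $\widehat{x}$ is
implementable, its risk exceeds the optimal value by at most
$\varepsilon$, and $d_{C(\xi)}(\widehat{x}(\xi))\leq\eta$ in every
scenario, however unlikely. No constraint qualification on the sets is
needed. The tolerance $\eta$ enters the number of cost activations only
through $\log B$, which is a quantitative benefit of activating costs
and constraints separately.
\end{example}

\begin{example}[costs that do not cluster at the value-at-risk]
\label{ex:tail}
In Corollary~\ref{c:1}, suppose that the scenarios are equally likely
and that, for some $c>0$,
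\begin{equation}
\label{e:margin}
(\forall t\geq0)\quad
\card\menge{\xi\in\Xi}{y-t\leq z(\xi)\leq y}
\leq(1-\alpha)m+\frac{cmt}{LR}.
\end{equation}
Set $s=(1-\alpha)m$. Taking $t=0$ shows that $s\geq1$. At most $s$
scenarios satisfy $z(\xi)>y$. List the others by increasing $\Delta$.
The first $\lceil s\rceil\leq2s$ of them satisfy
$LR/(\varepsilon+\Delta)\leq LR/\varepsilon$, and \eqref{e:margin}
shows that the one in position $\lceil s\rceil+l$, with $l\geq 1$,
satisfies $LR/\Delta\leq cm/l$. The first sum in \eqref{e:budgets} is
therefore at most
\begin{equation}
\label{e:tail}
3(1-\alpha)m\,\frac{LR}{\varepsilon}+m+cm(1+\ln m).
\end{equation}
Only the size of the tail multiplies $1/\varepsilon$. For fixed $c$,
this budget decreases as the risk level $\alpha$ increases.
\end{example}

\section{A lower bound}
\label{sec:5}

We allow competing methods a more powerful access to the scenario
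functions. In a \emph{query}, a method selects one function
$h=f(\xi,\cdot)$ or $h=g(\xi,\cdot)$, together with a proper lower
semicontinuous convex function $\Theta\colon\RR^d\times\RR\to\RX$. We
require that, on the epigraph of any convex $L$-Lipschitzian function,
$\Theta$ have minimizers and that these share their first component.
The method receives this component $p$ for $\epi h$, along with $h(p)$
and $\partial h(p)$. Queries include evaluations, subgradients,
epigraphical projections, and proximal steps in any metric over any
known nonempty closed convex set. In particular, activations are
queries. A \emph{method} makes queries adaptively, by measurable and
possibly randomized rules, and returns a policy $\widehat{x}\in\XX$.
Its other computations are unrestricted.

Given $z\in\RR^\Xi$ and $\gamma\in\left]0,+\infty\right[^\Xi$, let
$\PP(z,\gamma)$ be the class of instances $(f,g)$ of
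Problem~\ref{prob:1} such that
\begin{equation}
F\geq z\;\text{ and }\;G\geq-\gamma\;\text{ on }\XX,
\quad\text{with equality in both at some }x^*\in\XX.
\end{equation}
All of them have the optimal value $\rho(z)$. They also have the same
function $\mu$, since $x=x^*$ is a best choice in \eqref{e:mu}.

\begin{theorem}
\label{t:2}
Suppose that every class of $\sim_N$ has two elements, and let
$\sigma\colon\Xi\to\Xi$ exchange the elements of each class. Suppose
that $\rho(z'\circ\sigma)=\rho(z')$ for every $z'\in\RR^\Xi$, and that
$z\circ\sigma=z$ and $\gamma\circ\sigma=\gamma$. Let $B_1\geq m$ and
$B_2\geq m$ be integers, and set $B=B_1+B_2$ and
\begin{equation}
\kappa=36\sqrt{2\bigl(1+\ln(B+1)\bigr)}.
\end{equation}
Let $X_k=\{0\}$ for $k<N$ and let $X_N$ be the ball of center $0$ and
radius $R$ in $\RR^{d_N}$, where $d_N$ exceeds a threshold of order
$B^5\log B$. Let $r\in\RR$. Consider a method that makes at most $B_1$
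queries to the costs and at most $B_2$ queries to the constraints, and
suppose that, on every instance in $\PP(z,\gamma)$, its output
satisfies
\begin{equation}
\label{e:success}
G(\widehat{x})\leq0\quad\text{and}\quad
\rho\bigl(F(\widehat{x})\bigr)\leq r
\end{equation}
with probability greater than $1/2$. Then the following hold:
\begin{enumerate}
\item
\label{t:2i}
$r\geq\mu(\kappa B_1,\kappa B_2)$.
\item
\label{t:2ii}
If the method never queries any one cost more than $n$ times, where
$n\geq1$, then $r\geq\rho(z)+LR/(\kappa n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the normalization \eqref{e:scale}. Set
\begin{equation}
M=B+1,\qquad\beta=\frac{1}{\sqrt{2(1+\ln M)}}=\frac{36}{\kappa},\qquad
\zeta=\frac{\beta}{3M^{3/2}},\qquad
Q=M+\Bigl\lceil\frac{144M^2}{\zeta^2}\Bigr\rceil,
\end{equation}
and assume that $d_N\geq2Q$.

\emph{Step 1: The instances.} Given orthonormal vectors
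$v_1,\ldots,v_M$ in $\RR^Q$, define affine functions on $\RR^Q$ by
\begin{equation}
\lambda_0(y)=\beta-\scal{y}{v_1},\qquad
\lambda_j(y)=\sqrt{\frac{j}{j+1}}\scal{y}{v_j}-\scal{y}{v_{j+1}}
\quad(1\leq j<M).
\end{equation}
For $s\in\{0,1\}$ and $t\in\{0,\ldots,M\}$, set
\begin{equation}
\label{e:W}
W_{s,t}(y)=\max\Biggl\{\frac{1}{2\sqrt2}
\Biggl(\sum_{\substack{0\leq j<t\\ j\equiv s\;(\mathrm{mod}\,2)}}
\bigl(\lambda_j(y)-\zeta\bigr)_+^2\Biggr)^{1/2},\;\norm{y}-1\Biggr\},
\qquad W_s=W_{s,M}.
\end{equation}
The function $W_{s,t}$ is convex and nonnegative, and it depends only
on $v_1,\ldots,v_t$. The gradients of the functions $\lambda_j$ of a
given parity are orthogonal and have norm at most $\sqrt2$. Hence the
first term in \eqref{e:W} is $(1/2)$-Lipschitzian, and it is at most
$(1+\norm{y})/2$. It follows that $W_{s,t}$ is $1$-Lipschitzian and
that
\begin{equation}
\label{e:far}
\norm{y}>3\quad\Longrightarrow\quad W_{s,t}(y)=\norm{y}-1.
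\end{equation}
The point $y^*=\beta\sum_{j=1}^Mv_j/\sqrt{j}$ satisfies
$\norm{y^*}^2\leq1/2$ and $\lambda_j(y^*)=0$ for every $j$. Thus
$W_0(y^*)=W_1(y^*)=0$.

Call a \emph{chain} a class $\{\xi_0,\xi_1\}$ of $\sim_N$ together with
a type $e\in\{1,2\}$. There are $m$ chains. Draw an independent,
uniformly distributed orthonormal system for each of them. For
$\mathsf{x}\in\RR^d$, let $y^{(1)}$ and $y^{(2)}$ be the first two
blocks of $Q$ coordinates of $\mathsf{x}_{[N]}$. For $s\in\{0,1\}$, set
\begin{equation}
f(\xi_s,\mathsf{x})=z(\xi_s)+W_s\bigl(y^{(1)}\bigr)
\quad\text{and}\quad
g(\xi_s,\mathsf{x})=-\gamma(\xi_s)+W_s\bigl(y^{(2)}\bigr),
\end{equation}
where each $W_s$ is built from the system of the corresponding chain.
On each class, place the points $y^*$ of its two chains in these two
blocks, and set all other coordinates to $0$. This defines $x^*\in\XX$
with $F(x^*)=z$ and $G(x^*)=-\gamma$. Every instance so constructed
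therefore lies in $\PP(z,\gamma)$.

\emph{Step 2: A query exposes at most one vector.} Consider the
following simulated run of the method. Each chain has a counter $t$,
initially $0$, and its vectors $v_1,\ldots,v_t$ are called
\emph{exposed}. When the function with index $s$ of a chain is queried,
increase $t$ by one if $t\equiv s\pmod2$, and then answer with
$W_{s,t}$ in place of $W_s$. The counter never exceeds the number of
queries made to the chain, which is less than $M$. Since
$t\not\equiv s\pmod2$ when the answer is given, the terms of $W_s$
missing from $W_{s,t}$ have indices $j\geq t+1$. They involve only
unexposed vectors.

At any time, the simulated history is determined by the random seed of
the method and by the exposed vectors, and so is the choice of the next
vector to be exposed. By induction, conditionally on the seed and the
exposed vectors, each unexposed vector is uniformly distributed on the
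unit sphere of a subspace of dimension at least $Q-M$. Let $y$ be
determined by these data and satisfy $\norm{y}\leq3$. Then Markov's
inequality for $|\scal{y}{v_j}|^2$ shows that, for each unexposed
$v_j$, the inequality
\begin{equation}
\label{e:small}
|\scal{y}{v_j}|<\zeta/2
\end{equation}
fails with conditional probability at most $36/(\zeta^2(Q-M))$.

At each query, apply this to the queried chain and to the corresponding
block $y$ of the answer $p$, provided that $\norm{y}\leq3$. At the end,
apply it to each chain and the corresponding block of $\widehat{x}$.
This gives at most $(B+m)M\leq2M^2$ inequalities. By the choice of $Q$,
the event $\mathcal{E}$ that all of them hold has probability at least
$1/2$.

On $\mathcal{E}$, the functions $W_{s,t}$ and $W_s$ agree near the
block $y$ of each simulated answer. If $\norm{y}>3$, this follows from
\eqref{e:far}. Otherwise, \eqref{e:small} gives $\lambda_j(y)<\zeta$
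for every missing term. Hence a minimizer of $\Theta$ on the simulated
epigraph is a local minimizer on the true epigraph, and thus a global
one by convexity. The values and the subdifferentials agree as well. On
$\mathcal{E}$, the simulated run therefore coincides with the true run.

\emph{Step 3: The error in each chain.} Suppose that $\mathcal{E}$
occurs. Take a chain that has received $q$ queries, and let $y$ be the
corresponding block of $\widehat{x}$. Nonanticipativity makes this
block the same in $\xi_0$ and $\xi_1$. The vector $v_{q+1}$ is
unexposed, and
\begin{equation}
\sum_{j=0}^q\sqrt{j+1}\,\lambda_j(y)
=\beta-\sqrt{q+1}\scal{y}{v_{q+1}}.
\end{equation}
By \eqref{e:small} and the Cauchy--Schwarz inequality,
\begin{equation}
\frac{\beta}{2}=\beta-\frac32M^{3/2}\zeta
\leq\sum_{j=0}^q\sqrt{j+1}\,\bigl(\lambda_j(y)-\zeta\bigr)_+
\leq2\sqrt2\,(q+1)\bigl(W_0(y)+W_1(y)\bigr).
\end{equation}
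Consequently,
\begin{equation}
\label{e:chain}
\frac{W_0(y)+W_1(y)}{2}\geq\frac{\beta}{12(q+1)}.
\end{equation}

\emph{Step 4: Conclusion.} For $\xi\in\Xi$ and $e\in\{1,2\}$, set
$\nu_e(\xi)=12(q+1)/\beta\geq1$, where $q$ is the number of queries
made to the chain of type $e$ that contains $\xi$. Then
\begin{equation}
\label{e:count}
\sum_{\xi\in\Xi}\nu_e(\xi)
\leq\frac{24}{\beta}\Bigl(B_e+\frac m2\Bigr)\leq\kappa B_e.
\end{equation}
With respect to the random instance and the seed, \eqref{e:success} has
probability greater than $1/2$. Hence there is an outcome in
$\mathcal{E}$ for which it holds. For this outcome, \eqref{e:chain} and
the symmetry, convexity, and monotonicity of $\rho$ give
\begin{equation}
\label{e:risk}
r\geq\rho\bigl(F(\widehat{x})\bigr)
\geq\rho\Bigl(\frac{F(\widehat{x})+F(\widehat{x})\circ\sigma}{2}\Bigr)
\geq\rho\Bigl(z+\frac{1}{\nu_1}\Bigr).
\end{equation}
Likewise,
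$-\gamma+1/\nu_2\leq(G(\widehat{x})+G(\widehat{x})\circ\sigma)/2\leq0$.
Together with \eqref{e:count}, this shows that $(x^*,\nu_1,\nu_2)$
satisfies the constraints defining $\mu(\kappa B_1,\kappa B_2)$, and
\ref{t:2i} follows from \eqref{e:risk}. In case \ref{t:2ii}, every
chain of type $1$ has $q\leq2n$. Thus
$\nu_1\leq36n/\beta=\kappa n$, and \eqref{e:risk} gives
$r\geq\rho(z)+1/(\kappa n)$.
\end{proof}

\begin{remark}[near optimality]
The symmetry of $\rho$ holds for every law-invariant risk measure when
the two scenarios of each class are equally likely. In the setting of
Theorem~\ref{t:2}, suppose that a randomized method tailored to
$\PP(z,\gamma)$ guarantees a risk $r$ with $B_1$ and $B_2$ queries. By
Theorem~\ref{t:1}, algorithm \eqref{e:algo} with budgets
$\lceil\kappa B_1\rceil$ and $\lceil\kappa B_2\rceil$ guarantees the
same risk with certainty. It uses $O(B_1\log^{5/2}B)$ and
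$O(B_2\log^{5/2}B)$ activations, and it knows neither $z$ nor $\gamma$.

This is a worst-case statement on each class $\PP(z,\gamma)$. We do not
claim optimality on every instance or on every tree. For example, when
many scenarios share all their decisions, randomized methods for
risk-neutral problems can do better \cite{WS16}.
\end{remark}

\begin{remark}[the gain from block activation]
\label{r:gain}
In Theorem~\ref{t:2}, take equally likely scenarios,
$\rho=\cvar_\alpha$ with $(1-\alpha)m\geq2$, and $\gamma\equiv LR$. Let
$z$ equal $2jLR/m$ on the $j$th class, for $1\leq j\leq m/2$. Then
\eqref{e:margin} holds with $c=1$. By Corollary~\ref{c:1} and
\eqref{e:tail}, algorithm \eqref{e:algo} reaches accuracy $\varepsilon$
on $\PP(z,\gamma)$ with
\begin{equation}
B_1=O\Bigl((1-\alpha)m\,\frac{LR}{\varepsilon}+m\log m\Bigr)
\quad\text{and}\quad B_2=m.
\end{equation}
In contrast, Theorem~\ref{t:2}\ref{t:2ii} shows that a method which
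activates all scenarios equally often needs at least
$mLR/(\kappa\varepsilon)$ cost activations on this class. This covers
progressive hedging and every cyclic sweep through a partition of the
scenarios. Up to logarithmic factors, the ratio of the two counts is at
least of order $\min\{1/(1-\alpha),LR/\varepsilon\}$.
\end{remark}

\end{document}
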